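# Filling Every Cell: Optimal Monotone Bisubmodular Maximization with a Budget per Message

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

The table algorithm of Sabato, Azaria and Hazon maximizes a monotone bisubmodular function by storing one solution for every split of the budget between two messages. We ask how well a prescribed cell of this table can be filled in polynomial time. The best published ratio that we know of is $1/3$.

For every fixed $\varepsilon>0$ we give a randomized polynomial-time algorithm with expected ratio $1-1/e-\varepsilon$. The constant $1-1/e$ is optimal. The result holds for all nonnegative monotone bisubmodular functions, under any fixed number of linear budgets whose costs may depend on both the node and the message. Its main tool is an extrapolation inequality that lets one message pay for the nodes it takes from the other.

## KEYWORDS

Bisubmodular functions, Influence maximization, Approximation algorithms

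## 1 INTRODUCTION

A campaign in a social network may have two messages, one that spreads well and one that persuades well, and each initial user can be given at most one of them. Sabato, Azaria and Hazon [15] call the resulting problem utility based influence maximization (UBIM). For a natural range of utilities they show that its objective is monotone and bisubmodular. They then propose a table algorithm, TAB, for all functions of this class. Cell $(b_1,b_2)$ of the table holds a solution with $b_1$ seeds of the first message and $b_2$ seeds of the second.

TAB reports only the best cell of its last diagonal, but each cell is a planning problem of its own. Two sponsors may each pay for their own advertisement. An operator placing two kinds of antennas, an application suggested in [15], may already own a fixed stock of each. This leads to our question: *how close to the best solution with a prescribed split can an efficient algorithm get?*

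A cell of TAB can hold about half of the optimal value [15, Lemma 5.2]. The greedy algorithm of Ohsaka and Yoshida [13] guarantees a third. With a single message the answer is $1-1/e$. The added difficulty is that giving a node the wrong message destroys its value for the right one, and with a prescribed split we cannot always choose the message that looks better.

We show that this difficulty costs nothing in the approximation ratio.

- For fixed $\varepsilon>0$ and any fixed number of message-dependent linear budgets, we give a randomized polynomial-time $(1-1/e-\varepsilon)$-approximation for nonnegative monotone bisubmodular functions (Theorem 4.3). This covers every cell of the table.
- We prove an inequality for comparing conflicting solutions (Lemma 5.1). It reduces the fractional problem to online linear optimization (Theorem 5.4).
- Known lower bounds show that the constant cannot be improved and cannot be attained with three messages (Section 6).

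## 2 RELATED WORK

Bisubmodular functions are the case $k=2$ of $k$-submodular functions [18]. For monotone functions without constraints, Iwata et al. [10] obtain the ratio $k/(2k-1)$, and Chen [4] proves it optimal. Ohsaka and Yoshida [13] obtain $1/2$ for a total size constraint and $1/3$ for individual size constraints, which are our cells. Sakaue [16] obtains $1/2$ for a matroid. Huang et al. [9] use a multilinear extension to obtain $1/2-\varepsilon$ for a fixed number of knapsacks. Recent work improves the non-monotone ratios [1, 5]. The constraints in [1, 5, 9, 16] restrict the set of chosen nodes and do not depend on their messages.

Singh et al. [17] study bisubmodular functions that extend to overlapping seed sets. If a monotone submodular extension can be evaluated, our problem has one matroid constraint and a fixed number of knapsack constraints, so Chekuri et al. [3] give $1-1/e-\varepsilon$. Up to sampling error, this covers the cascade utility of UBIM in its bisubmodular range. Our contribution concerns the whole class for which TAB was proposed, where no extension need exist (Example 4.2).

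Several of our ingredients are borrowed. Hybrid solutions are standard in [10, 13, 18]. Extrapolation rests on concavity along nonnegative directions [2], the continuous form of a sampling lemma of [7]. Exponentially weighted gradients come from non-oblivious search [8, 19]. The reduction to online linear optimization [20] follows [14], and Aggarwal [1] uses such a reduction for $k$-submodular functions. The guessing and rounding follow Kulik et al. [11]. The new parts are Lemma 5.1 and the plans of Sections 5.2 and 5.3.

## 3 PRELIMINARIES

### 3.1 Monotone bisubmodular functions

Let $U$ be a set of $n$ nodes. For a message $i\in\{1,2\}$, let $i'=3-i$ be the other message. An *assignment* is a set $X\subseteq U\times\{1,2\}$ in which no node occurs twice. If $u$ does not occur in $X$, let $\Delta_{u,i}(X)=f(X\cup\{(u,i)\})-f(X)$.

A function $f$ on assignments is *monotone bisubmodular* exactly when
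$$\Delta_{u,i}(X)\ge\Delta_{u,i}(Y)\ge 0$$
for all $X\subseteq Y$, all $u$ not occurring in $Y$, and both $i$ [18]. We assume that $f\ge0$ and that $f$ is given by a value oracle.

### 3.2 The multilinear extension

Let $\mathcal T=\{x\in\mathbb R_{\ge0}^{U\times\{1,2\}}: x_{u,1}+x_{u,2}\le1\text{ for all }u\}$. For $x\in\mathcal T$, the random assignment $R(x)$ gives node $u$ message $i$ with probability $x_{u,i}$, independently over the nodes. Put $F(x)=\mathbb E f(R(x))$. Then $F(\mathbf 1_X)=f(X)$.

The derivative $\partial_{u,i}F(x)$ is the expected value of $\Delta_{u,i}$ at $R(x)$ with node $u$ removed. If $x\le y$ in $\mathcal T$, we can couple the assignments so that $R(x)\subseteq R(y)$. Hence
$$\nabla F(x)\ge\nabla F(y)\ge0,\qquad \langle\nabla F(y),y-x\rangle\le F(y)-F(x)\le\langle\nabla F(x),y-x\rangle. \tag{1}$$

## 4 OUR MODEL

**Definition 4.1.** An instance with *$d$ budgets* consists of a nonnegative monotone bisubmodular function $f$, costs $c_\ell(u,i)\ge0$ and budgets $B_\ell\ge0$, for $\ell=1,\dots,d$. An assignment $X$ is *feasible* if $\sum_{(u,i)\in X}c_\ell(u,i)\le B_\ell$ for every $\ell$. The largest value of a feasible assignment is $\mathrm{OPT}$.

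Cell $(b_1,b_2)$ is the case $d=2$ in which budget $i$ counts the seeds of message $i$. If $b_1+b_2\le n$, monotonicity lets us pad a feasible solution to the exact sizes.

**Example 4.2.** Let $U=\{a,b\}$. Let $f$ be $0$ on the empty assignment, $2$ on $\{(a,1),(b,2)\}$, and $1$ elsewhere. Up to scaling and perturbation, this is the function of [15, Lemma 5.2]. In the sequence $(a,1),(b,1),(a,2),(b,2)$, each pair adds nothing to its predecessor. A submodular extension would therefore give the set of all four pairs value at most $1$, so no such extension is monotone.

**Theorem 4.3.** *For every fixed $d\ge1$ and $\varepsilon>0$, a randomized polynomial-time algorithm finds, for every instance with $d$ budgets, a feasible assignment of expected value at least $(1-1/e-\varepsilon)\mathrm{OPT}$.*

Applied to every cell of a diagonal, the theorem approximates the entire trade-off curve between the two messages.

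## 5 ALGORITHMS

### 5.1 The extrapolation inequality

Suppose that an optimal assignment contains $(u,i)$ and we choose $(u,i')$. The usual analysis charges the loss to a marginal value of $(u,i)$. This charge is too large when we seldom give $u$ message $i$ and often give it message $i'$. Instead, we thin out the optimal assignment uniformly to make room, and recover its value by extrapolation. The price is then a marginal value of $(u,i')$.

Throughout, $s^*=4/5$ and $s\in[-1,s^*]$. We put
$$\phi(s)=\min\{1,1-s\},\qquad K(s)=1/\phi(s)-1\in[0,4].$$
In the next lemma, $r$ records the losses that are still charged in the usual way.

**Lemma 5.1.** *Let $z\in\mathcal T$. Let $w(s)$ and $r(s)$ be coordinatewise nondecreasing Lipschitz paths with $w(-1)=r(-1)=0$ and $w(s^*)=z$. Put $v_{u,i}(s)=1-z_{u,i}-r_{u,i}(s)$, and suppose that for all $u,i,s$,*
$$v_{u,i}(s)\ge0,\qquad z_{u,i}+\phi(s)v_{u,i}(s)+w_{u,i'}(s)\le1 .$$
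*Then every assignment $O$ satisfies*
$$f(O)\le F(z)+\sum_{(u,i)\in O}\Big[v_{u,i}(s^*)\,\partial_{u,i}F(z)+\int_{-1}^{s^*}\!\big(\dot r_{u,i}\,\partial_{u,i}F(w)+K\dot w_{u,i'}\,\partial_{u,i'}F(w)\big)ds\Big].$$

*Proof.* Obtain $b(s)$ from $z$ by replacing coordinate $(u,i')$ with $w_{u,i'}(s)$ for each $(u,i)\in O$. Let $\bar v$ agree with $v$ on $O$ and vanish elsewhere. Put $h=b+\phi\bar v$. By the hypotheses, $w\le b\le h$ and all three lie in $\mathcal T$. Define
$$\Phi(s)=F(b)+\frac{F(h)-F(b)}{\phi}.$$

At $s=-1$ we have $\phi=1$ and $h\ge\mathbf 1_O$, so $\Phi(-1)\ge f(O)$. At $s=s^*$ we have $b=z$, so (1) gives $\Phi(s^*)\le F(z)+\langle\nabla F(z),\bar v(s^*)\rangle$. Almost everywhere,
$$\dot\Phi=\frac{\langle\nabla F(h),\dot b\rangle}{\phi}-\frac{\dot\phi}{\phi^2}\Big(F(h)-F(b)-\langle\nabla F(h),h-b\rangle\Big)+\langle\nabla F(h),\dot{\bar v}\rangle-K\langle\nabla F(b),\dot b\rangle .$$
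The first two terms are nonnegative by (1), because $\dot b\ge0$ and $\dot\phi\le0$. Since $\dot{\bar v}\le0$ and $w\le b\le h$, we get
$$\dot\Phi\ge\langle\nabla F(w),\dot{\bar v}\rangle-K\langle\nabla F(w),\dot b\rangle .$$
Integrating over $[-1,s^*]$ proves the lemma. □

### 5.2 Plans and scores

We will apply Lemma 5.1 at every point of a path $z(t)$ and integrate with weight $e^t$. The paths are designed separately for each node. For a function $q$ on $[0,1]$, write $I[q]=\int_0^1e^tq(t)\,dt$.

**Definition 5.2.** Let $x_1,x_2\ge0$ and $x_1+x_2\le1$. A *plan* for $(x_1,x_2)$ consists of Lipschitz functions $w_i(t,s)$ and $r_i(t,s)$ on $[0,1]\times[-1,s^*]$, for $i=1,2$. They vanish at $s=-1$ and are nondecreasing in $s$, and $w_i$ is also nondecreasing in $t$. Put
$$z_i(t)=w_i(t,s^*),\qquad v_i(t,s)=1-z_i(t)-r_i(t,s),$$
$$C_i(s)=x_i\,I[r_i(\cdot,s)]+x_{i'}\int_{-1}^sK(\tilde s)\,I[\partial_sw_i(\cdot,\tilde s)]\,d\tilde s .$$
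For all $i,t,s$ and all $\tau\in[0,1]$ we require:

- **(P1)** $z_i(1)\le x_i$.
- **(P2)** $v_i(t,s)\ge0$ and $z_i(t)+\phi(s)v_i(t,s)+w_{i'}(t,s)\le1$.
- **(P3)** $C_i(s)\le w_i(0,s)$.
- **(P4)** $C_i(s^*)+x_i\int_0^\tau e^tv_i(t,s^*)\,dt\le z_i(0)+\int_0^\tau e^t\dot z_i(t)\,dt$.

Conditions (P3) and (P4) say that the charges to a message never run ahead of the weighted mass already given to it.

**Lemma 5.3.** *Every such pair $(x_1,x_2)$ has an explicit plan.*

We prove this in Section 5.3. Given $x\in\mathcal T$, collect the plans of all nodes into vectors $w,r,v,z$, and put $\gamma(s)=w(0,s)$. The *score* of $(u,i)$ is
$$g_{u,i}(x)=\int_0^1e^t\Big[v_{u,i}(t,s^*)\,\partial_{u,i}F(z(t))+\int_{-1}^{s^*}\!\big(\partial_sr_{u,i}\,\partial_{u,i}F(\gamma)+K\,\partial_sw_{u,i'}\,\partial_{u,i'}F(\gamma)\big)ds\Big]dt .$$

**Theorem 5.4.** *For every nonnegative monotone bisubmodular $f$, every $x\in\mathcal T$ and every assignment $O$,*
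$$(e-1)f(O)\le e\,F(x)+\langle g(x),\mathbf 1_O-x\rangle .$$

*Proof.* By (P2), Lemma 5.1 applies at $z(t)$ for each $t$. Since $w(t,s)\ge\gamma(s)$, replacing $\nabla F(w)$ by $\nabla F(\gamma)$ can only increase its bound. Integrating with weight $e^t$ gives
$$(e-1)f(O)\le I[F(z)]+\langle g(x),\mathbf 1_O\rangle. \tag{2}$$

Collecting the terms that contain $\partial_{u,i}F$ gives
$$\langle g(x),x\rangle=\sum_{u,i}\Big[\int_{-1}^{s^*}\dot C_{u,i}\,\partial_{u,i}F(\gamma)\,ds+\int_0^1e^tx_{u,i}v_{u,i}(t,s^*)\,\partial_{u,i}F(z)\,dt\Big].$$
Consider the nondecreasing path that follows $\gamma$ from $0$ to $z(0)$ and then follows $z$. Along it, $\partial_{u,i}F$ is nonnegative and nonincreasing. It is therefore a nonnegative mixture of indicators of initial segments. On every initial segment, (P3) and (P4) bound the total weight above by the total of the weights $\dot\gamma_{u,i}$ and $e^t\dot z_{u,i}$. Hence
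$$\langle g(x),x\rangle\le F(z(0))-F(0)+\int_0^1e^t\frac{d}{dt}F(z(t))\,dt=eF(z(1))-F(0)-I[F(z)].$$
Now add (2), and use $F(0)\ge0$ and $z(1)\le x$. □

### 5.3 Constructing the plans

*Proof of Lemma 5.3.* Name the messages so that $m=x_1\le x_2=M$.

All our plans have a common form. Message $i$ has two smooth, nonnegative, nondecreasing functions $y_i,p_i$ on $[0,1]$ and a level $\theta_i\in(0,s^*]$. The level is irrelevant when $p_i=0$. With $\omega_i(s)=\min\{1,s/\theta_i\}$, set
$$w_i(t,s)=\begin{cases}(1+s)\,y_i(t),&s\le0,\\ y_i(t)+\omega_i(s)\,p_i(t),&s\ge0,\end{cases}\qquad r_1(t,s)=w_2(t,\min\{s,0\}),\qquad r_2=w_1 .$$
Thus $z_i=y_i+p_i$. At $s=s^*$ we have $v_1=1-z_1-y_2$ and $v_2=1-z_1-z_2$.

Given (P1), condition (P2) is automatic except for $i=1$ and $s>0$. There it follows from
$$p_2(t)\le\theta_2\,\big(1-z_1(t)-y_2(t)\big). \tag{3}$$

Let $\kappa(\theta)=\frac1\theta\int_0^\theta K=\frac\theta2+\frac{\theta^2}3+\cdots$. This function is increasing, and
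$$\kappa(\theta)\le\frac{\theta}{2(1-\theta)},\qquad \kappa(4/7)=\tfrac74\ln\tfrac73-1<0.49 .$$
For $s\le0$ both sides of (P3) are proportional to $1+s$, so we need only check $s\ge0$. There
$$\begin{aligned}C_1(s)&=mI[y_2]+M\omega_1(s)\,\kappa(\min\{s,\theta_1\})\,I[p_1],\\ C_2(s)&=MI[y_1]+M\omega_1(s)I[p_1]+m\,\omega_2(s)\,\kappa(\min\{s,\theta_2\})\,I[p_2].\end{aligned}$$

**Case 1: $m\ge3/7$.** Take $y_i\equiv x_i$ and $p_i=0$. For $s\ge0$, the left sides of (P3) and (P4) are at most $(e-1)x_i(1-x_i)$. This is at most $x_i$, because $e-1<7/4$.

**Case 2: $m<3/7$ and $M\le1/2$.** Every nonnegative concave $q$ on $[0,1]$ satisfies
$$I[q]\le2\int_0^1q. \tag{4}$$
Indeed, $q(t)/t$ is nonincreasing, while $t(2-e^t)$ has integral zero and changes sign once, from positive to negative.

Put $\rho=m+M<1$, $\xi=m\frac{4-7M}{4-7m}\le m$ and $\eta=m+\xi<1$. Define
$$S(t)=\frac{(1-\rho)\,e^{-\eta t}}{1-\rho\int_0^1e^{-\eta\tau}d\tau}\in(0,1],\qquad \Lambda(t)=\int_0^tS,\qquad\beta=1-\Lambda(1).$$
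The normalization gives $S(0)=1-\rho\beta$. Take
$$y_1=m(\beta+\Lambda),\qquad p_1=0,\qquad y_2=M\beta+\xi\Lambda,\qquad\theta_2=4/7,$$
and let $p_2$ solve
$$\dot p_2=(M-\xi)S-Mp_2,\qquad p_2(1)=(M-\xi)\Lambda(1).$$
Integrating this equation gives $p_2(0)=M\int_0^1p_2$.

The sum $y_1+y_2+S$ has derivative zero and equals $1$ at $t=0$. It follows that $\dot z_i(t)=x_iv_i(t,s^*)$ for both messages, so (P4) will follow from (P3). Also $z_i(1)=x_i$, which is (P1).

*The shape of $p_2$.* Comparing power series gives
$$\frac{\Lambda(1)}{S(1)}=\int_0^1e^{\eta t}dt\le\frac1{1-\eta/2}\le2 .$$
Hence $\dot p_2(1)=(M-\xi)(S(1)-M\Lambda(1))\ge0$. The function $e^{Mt}\dot p_2$ has derivative $e^{Mt}(M-\xi)\dot S\le0$. So $\dot p_2\ge0$ on $[0,1]$, and then $\ddot p_2\le0$. Finally, $p_2(0)=M\int p_2\ge Mp_2(0)$ shows that $p_2(0)\ge0$.

*Condition (3).* Here $1-z_1-y_2=S$, so it suffices to check $t=1$. For this it is enough that $M-\xi\le\frac47(1-\eta/2)$, which rearranges to
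$$2m\le(4-7M)\,\frac{4-2m}{4-7m}.$$
This holds because $4-7M\ge\frac12$ and $14m^2-9m+2>0$.

*Condition (P3).* Integrating $y_1+y_2+S=1$ gives $\eta\int\Lambda=(1-\rho)\beta$. By (4),
$$\eta I[\Lambda]\le2(1-\rho)\beta\le\tfrac14(8-7\rho)\beta .$$
Since $m=\eta\frac{4-7m}{8-7\rho}$ and $\xi=\eta\frac{4-7M}{8-7\rho}$, we obtain
$$mI[\Lambda]\le(1-\tfrac74m)\beta,\qquad \xi I[\Lambda]\le(1-\tfrac74M)\beta .$$
As $e-1<7/4$, both $I[y_1]$ and $I[y_2]$ are at most $\beta$. Thus $C_1(s)\le m\beta=w_1(0,s)$. By (4) and $\kappa(4/7)<\frac12$,
$$C_2(s)\le M\beta+\omega_2(s)\,m\int_0^1p_2\le y_2(0)+\omega_2(s)p_2(0)=w_2(0,s).$$

**Case 3: $m<3/7$ and $M>1/2$.** Put
$$\sigma=\frac{m(1+7m)}3,\qquad W=1-m-\sigma=\frac{(1+m)(3-7m)}3>0,$$
$$J_0=\sigma+\tfrac45W,\qquad J=\min\{M,J_0\}.$$
Note that $m\le\frac45(1-m)\le J_0\le1-m$. For message 2 take the constants
$$y_2=\min\{\sigma,J\},\qquad p_2=J-y_2,\qquad \theta_2=p_2/W\quad(\text{if }p_2>0).$$
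For message 1 take $z_1=j+q$, where
$$D=\frac{2mW}{2-m},\qquad j=m-D=\frac{m(m+2\sigma)}{2-m},\qquad q(t)=D\Big(t+\frac m2\,t(1-t)\Big).$$
Then $q$ is nondecreasing and $z_1(1)=m$, so (P1) and (3) hold. Moreover,
$$\dot z_1=m(1-\sigma-j-Dt)\ge m(1-\sigma-z_1). \tag{5}$$

*Step 1: $MI[z_1]\le m$.* We have $I[t]=1$ and $I[t(1-t)]=3-e$. Therefore
$$\begin{aligned}I[z_1]&=(e-1)m-D\big(e-2-\tfrac{3-e}2m\big)\\&\le m\big[e-1-W\big(e-2+(e-\tfrac52)m\big)\big]\\&\le m\,(1+0.74m+1.97m^2+0.51m^3).\end{aligned}$$
The last parenthesis, multiplied by $1-m$, equals $1-m(0.26-1.23m+1.46m^2)-0.51m^4$. The quadratic has negative discriminant, so this product is at most $1$. The claim follows from $M\le1-m$.

*Step 2: splitting $z_1$.* Let $Q=\max\{0,MI[z_1]-\sigma\}$ and $a=2-7m$. If $Q=0$, take $p_1=0$.

If $Q>0$, Step 1 gives $Q\le m-\sigma=ma/3$, so $0<m<2/7$. Since $\sigma\ge\frac73m^2$,
$$Mj\le\tfrac12m^2+m\sigma\le\tfrac3{14}\sigma+\tfrac27\sigma=\tfrac12\sigma .$$
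Hence $M(e-1)j\le\sigma$, which means $Q\le MI[q]$. Choose $\lambda\in(0,1]$ so that $p_1=\lambda q$ has $MI[p_1]=Q$. Set
$$\theta_1=\frac{ma}{1+a}=\frac{a(2-a)}{7(1+a)}.$$
Then $\theta_1\le1/11$, because $11a^2-15a+7>0$. Also $W\theta_1=(1+m)ma/3\ge(1+m)Q$. Finally $\theta_1<\theta_2$, since either $\theta_2=\frac45$ or $\theta_2\ge M-\sigma>\frac12-\frac27$.

In both situations put $y_1=z_1-p_1$. Then $y_1(0)=j$ and
$$MI[y_1]\le\min\{\sigma,m\}\le y_2. \tag{6}$$

*Step 3: (P3) and (P4) for message 1.* The left sides of these conditions do not decrease if $y_2$ is replaced by $\sigma$. By (5), it therefore suffices to show
$$(e-1)m\sigma+Q\,\kappa(\theta_1)\le j. \tag{7}$$
Direct substitution gives
$$j-(e-1)m\sigma=\frac{m^2\nu}{3(2-m)},\qquad \nu=3-(1+7m)\big(2(e-2)-(e-1)m\big).$$
As a polynomial in $a$, $\nu$ has coefficients $0.1631\ldots$, $0.2092\ldots$ and $0.2454\ldots$, in order of increasing degree. Its discriminant is negative, so $\nu>0$. This proves (7) when $Q=0$.

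When $Q>0$ we have $0<a<2$, and
$$(1+a)\nu\ge0.163+0.372a+0.454a^2+0.245a^3\ge0.453a+0.454a^2+0.245a^3\ge1.1a^2 .$$
The last step is the AM–GM inequality. Hence
$$Q\,\kappa(\theta_1)\le\frac{ma}3\cdot\frac{1.1\,\theta_1}2=\frac{1.1\,m^2a^2}{6(1+a)}\le\frac{m^2\nu}6,$$
and (7) follows.

*Step 4: (P4) for message 2.* Since $z_2\equiv J$, the worst case is $\tau=1$, where the condition reads
$$(e-1)\big[M(1-J)+m\,p_2\,\kappa(\theta_2)\big]\le J. \tag{8}$$

First let $J=J_0$, and replace $M$ by its upper bound $1-m$. Then $1-J=m+W/5$ and $p_2\kappa(\theta_2)=W(\ln5-\frac45)$. So we need
$$\big(e-(e-1)m\big)(m+W/5)+(e-1)(\ln5-\tfrac45)\,mW\le1 .$$
On expansion, the left side is at most
$$H(m)=0.5437+3.041m-4.383m^2-2.443m^3 .$$
This cubic is concave for $m\ge0$, with $H(0.28)<0.998$ and $0<H'(0.28)<0.012$. Its tangent at $0.28$ stays below $1$ on $[0,3/7]$, as required.

Now let $J=M\in(\frac12,J_0)$. Writing $(\cdot)_+$ for the positive part, (8) says that $\chi(J)\le1/(e-1)$, where
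$$\chi(J)=1-J+m\sum_{k\ge2}\frac{(J-\sigma)_+^k}{k\,W^{k-1}J}.$$
The functions $(J-\sigma)_+^2/J$ and $(J-\sigma)_+$ are nonnegative, nondecreasing and convex. So are their products, and hence $\chi$ is convex. It suffices to check the two endpoints.

The bound at $J_0$ follows from the previous paragraph, because $J_0\le1-m$. At $J=\frac12$, put $\pi=(\frac12-\sigma)_+$. If $\pi=0$ then $\chi(\frac12)=\frac12$. Otherwise $7m^2-3m+\frac12>0$ gives $\pi\le(2-4m)/3$. Since $W=\pi+\frac12-m$, we get $\pi/W\le4/7$, and also $m\pi\le1/12$. Thus
$$\chi(\tfrac12)=\tfrac12+2m\pi\,\kappa(\pi/W)\le\tfrac12+\tfrac{0.49}{6}<0.5817<\tfrac1{e-1}.$$

*Step 5: (P3) for message 2.* At $s=0$ this is (6). If $p_2=0$ then also $p_1=0$, and nothing more is needed. Otherwise $w_2(0,s)=y_2+Ws$ on $[0,\theta_2]$. If $Q>0$, then $\kappa(s)\le1/20$ on $[0,\theta_1]$, and there
$$C_2(s)\le y_2+\frac{Qs}{\theta_1}+(e-1)mWs\,\kappa(s)\le y_2+Ws\Big(\frac1{1+m}+\frac m{10}\Big)\le y_2+Ws .$$
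On the rest of $[0,\theta_2]$, which is all of it when $Q=0$, the function $C_2$ is convex. The inequality holds at the left end of this interval, and it holds at $\theta_2$ by Step 4. So it holds throughout. Both sides are constant after $\theta_2$. □

### 5.4 The gradient approach

Theorem 5.4 says that $x$ is good whenever no feasible assignment has a noticeably higher score than $x$ itself. Online gradient ascent achieves this on average.

Let $A$ be a set of pairs. Let $P\subseteq\mathcal T$ be an explicitly given polytope that contains $0$ and whose points are supported on $A$. Put $\mu=\max_{(u,i)\in A}\Delta_{u,i}(\emptyset)$. If $A$ is empty or $\mu=0$, the point $0$ is optimal, so assume $\mu>0$.

For $x\in P$ and $(u,i)\in A$, the score $g_{u,i}(x)$ integrates partial derivatives against a nonnegative weight of total mass at most $(e-1)(1+4)<9$. Only derivatives at pairs of $A$ occur, since $w\le x$. Sample one derivative in proportion to this weight, sample the marginal value that defines it, and multiply by the total mass. This gives an unbiased estimate $\hat g_{u,i}\in[0,9\mu]$ with two queries. Put $\hat g=0$ outside $A$.

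**Algorithm 1: Ascent$(f,P,\delta)$**

1. Set $N=\lceil(5n/\delta)^2\rceil$, $\alpha=1/(13\mu\sqrt N)$ and $x^1=0$.
2. For $k=1,\dots,N$, sample an estimate $\hat g^k$ of $g(x^k)$. Let $x^{k+1}$ be the Euclidean projection of $x^k+\alpha\hat g^k$ onto $P$.
3. Return $x^k$ for a uniformly random $k\in\{1,\dots,N\}$.

**Lemma 5.5.** *If $\mathbf 1_O\in P$, the output $x$ of Ascent satisfies $\mathbb EF(x)\ge(1-1/e)f(O)-\delta\mu$.*

*Proof.* Projection does not increase the distance to $\mathbf 1_O$. Expanding the squared distances and summing, as in [20], gives
$$\sum_{k=1}^N\langle\hat g^k,\mathbf 1_O-x^k\rangle\le\frac n{2\alpha}+\frac\alpha2\,N\cdot2n(9\mu)^2\le13n\mu\sqrt N .$$
Take expectations and apply Theorem 5.4 to each $x^k$. The additive loss is at most $13n\mu/(e\sqrt N)<0.96\,\delta\mu$. □

The plans consist of elementary functions, and the projection is a convex quadratic program. Both can be handled to inverse-polynomial accuracy in polynomial time. The remaining $0.04\,\delta\mu$ absorbs this error.

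**Algorithm 2: Fill**

Set $\delta=\varepsilon/(6d^2)$ and $L=\lceil d\delta^{-5}\rceil$. For every feasible assignment $G$ with $|G|\le L$, do the following.

1. Remove the nodes of $G$. Let $f_G(X)=f(G\cup X)-f(G)$, and let $B'_\ell$ be the remaining budgets.
2. Let $A$ be the set of remaining pairs with $c_\ell(u,i)\le\delta^4B'_\ell$ for all $\ell$. Let $P$ consist of the points of $\mathcal T$ that are supported on $A$ and meet the remaining budgets.
3. Compute $x=\text{Ascent}(f_G,P,\delta)$ and sample $R=R((1-\delta)x)$.
4. Record $G\cup R$ if it is feasible, and record $G$ otherwise.

Return the best recorded assignment.

*Proof of Theorem 4.3.* Assume $\varepsilon\le\frac12$. The output is feasible, and the running time is polynomial for fixed $d$ and $\varepsilon$.

Let $O$ be optimal. If $|O|\le L$, the algorithm tries $G=O$. Otherwise, order the pairs of $O$ greedily by marginal value and let $G$ consist of the first $L$. Every later pair has marginal value at most $\mathrm{OPT}/L$ over $G$. At most $d\delta^{-4}$ of the later pairs lie outside $A$. So the largest value $V$ of $f_G$ on an assignment in $P$ satisfies
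$$V\ge(1-\delta)\mathrm{OPT}-f(G).$$

Single pairs of $A$ are feasible, so $\mu\le V$. By (1), the extension of $f_G$ is concave along rays from $0$. Lemma 5.5 therefore gives
$$\mathbb Ef_G(R)\ge(1-\delta)(1-1/e-\delta)V .$$

It remains to bound the value lost when $R$ is infeasible. Fix $x$. For each $\ell$ with $B'_\ell>0$, let $Y_\ell$ be the cost of $R$ divided by $B'_\ell$. The other budgets cannot be violated. Each $Y_\ell$ is a sum of independent variables in $[0,\delta^4]$, one per node, and has mean at most $1-\delta$. So its variance is at most $\delta^4$, and $\mathbb EY_\ell^2\le1$. By Chebyshev's inequality, $R$ is infeasible with probability at most $d\delta^2$.

The normalized costs of a single pair sum to at most $d\delta^4\le\frac12$. Thus $R$ splits into at most $1+2\sum_\ell Y_\ell$ feasible parts, and submodularity gives $f_G(R)\le(1+2\sum_\ell Y_\ell)V$. By the Cauchy–Schwarz inequality, the infeasible outcomes contribute at most $(1+2d)\sqrt d\,\delta V$ to $\mathbb Ef_G(R)$.

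The expected recorded value is therefore at least
$$f(G)+(1-1/e-5d^2\delta)V\ge(1-1/e-6d^2\delta)\mathrm{OPT}=(1-1/e-\varepsilon)\mathrm{OPT}. \qquad\square$$

## 6 TIGHTNESS

Let $f_0$ be a nonnegative monotone submodular function, and let $f(X)$ be its value on the nodes that receive message 1. Then $f$ is monotone bisubmodular. Filling cell $(b_1,b_2)$ amounts to maximizing $f_0$ over sets of size $b_1$. Any constant ratio above $1-1/e$ for that problem requires superpolynomially many value queries [12], and is NP-hard to achieve for explicit coverage functions [6]. So the constant in Theorem 4.3 is optimal already for cells.

The restriction to two messages is also necessary. For fixed $k\ge2$, any constant ratio above $k/(2k-1)$ for monotone $k$-submodular functions requires exponentially many queries, even without constraints [4, Theorem 1.1]. For $k\ge3$ this bound is at most $3/5<1-1/e$.

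## 7 CONCLUSION & FUTURE WORK

For monotone bisubmodular functions, every prescribed split of the budget can be approximated, up to any fixed $\varepsilon$, as well as a problem with one message. The same holds for any fixed number of message-dependent linear budgets.

The result is theoretical, and we report no experiments. Ascent is polynomial in $n$ and $1/\varepsilon$, but the guessing in Fill takes $n^{\mathrm{poly}(d/\varepsilon)}$ time. A rounding method without this step would make the approach more practical. It is also open whether a deterministic algorithm as simple as TAB can give the same guarantee in all cells at once.
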